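# Recursive estimation within a constant factor of the steady-state optimum for stable linear systems of given order with time-correlated noise and random deception attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic estimators are used under random deception attacks because the optimal estimator is too expensive. This raises the question of how close a simple recursion can come to the optimum. We consider time-invariant, detectable and stabilizable systems with no eigenvalue outside the unit circle and with nondegenerate, possibly time-correlated, measurement noise. Each measurement is replaced, with known probability $p\in(0,1)$, by independent noise of arbitrary distribution. For Gaussian systems of order $n$, one explicit Riccati equation gives the optimal steady-state filtering and smoothing error covariances up to a factor that depends only on $n$ and $p$. A randomized recursion with $O(n^2)$ operations per step, which draws samples from the attack distribution, attains this error up to such a factor. The factor is large, but it does not depend on the system matrices or on the attack distribution. The result extends to symmetric system noises with bounded fourth moment and Fisher information. In contrast, for Gaussian signals under Gaussian attacks at least as strong as the measurements, polynomial estimators of fixed degree improve on the linear estimator by at most an explicit constant, and their ratio to the optimal error is unbounded.

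## 1. Introduction

An adversary with access to a communication channel can remove a measurement and put false data in its place. Such a deception attack differs from a packet loss because the receiver does not know when it has happened. For Gaussian systems with known losses, a time-varying Kalman filter is optimal [2]. Under deception, the conditional expectation averages over all possible attack histories, whose number doubles at every step.

Suboptimal recursive estimators are therefore used. Least-squares (LS) linear estimators for uncertain observations go back to Nahi [3]. Quadratic and polynomial filters for non-Gaussian systems were developed in [4] and [5]. Caballero-Águila and Linares-Pérez [1] obtained LS quadratic filters and fixed-point smoothers under random parameter matrices, time-correlated noise and deception attacks, and showed by simulation that they outperform the linear ones. Each of these estimators is optimal within a prescribed class. This leaves open how much accuracy has been given up in exchange for recursivity.

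The robust filtering literature gives partial answers.

- Masreliez and Martin [6] modify the Kalman correction by a bounded function of the innovation. Schick and Mitter [7] obtain guarantees as the contamination probability tends to zero.
- Ruckdeschel [8] describes the one-step minimax estimator for the substitution model considered here, and notes that its recursive use is no longer optimal.
- Lin et al. [9] study approximate estimators under unobservable packet losses.
- Banerjee and Gurvich [10] prove asymptotic optimality of a score-corrected Kalman filter for a scalar system with additive non-Gaussian noise.
- The closest work is that of Chen, Koehler, Moitra and Yau [11], who compete with an estimator that knows the corrupted times. Their adversary may see the signal, so it is stronger than ours. Their guarantees are additive, require a corruption probability below $1/2$, involve constants that depend on the system parameters, and are attained by convex programming.

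Our aim is a recursive estimator whose error covariance is bounded by a fixed multiple of the optimal one, for all non-explosive systems of a given order and all attack distributions. To our knowledge, no such bound was available. There are three difficulties: *(1)* the lower bound must be uniform over systems that are arbitrarily ill-conditioned or have widely separated time scales; *(2)* the attack noise need not have moments, and most of the received data may be false; *(3)* a slow, weakly observed mode can only be recovered by long averaging, so the estimator can afford no persistent bias.

The contributions are as follows. The first three hold in steady state under the hypotheses of Section 2. Their constants depend only on the order, the attack probability and, for non-Gaussian systems, a bound on the fourth moment and Fisher information of the system noise.

*(a)* The optimal error covariance is determined up to constants, in the matrix order, by a Riccati equation that does not involve the attack. The same equation determines the error under known packet losses. Hence deception costs at most a constant factor more than packet loss (Theorem 1).

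*(b)* An explicit finite-dimensional randomized recursion attains this error up to a constant, for filtering and smoothing. It needs the second-order model of the system, the attack probability and simulated samples of the attack noise (Theorem 1).

*(c)* For stationary Gaussian systems and identically distributed attacks, stored observations can replace the simulated samples, so the attack distribution need not be known (Theorem 2).

*(d)* For Gaussian signals, no sum of functions of single observations, which is the form used in [1], beats the linear estimator that faces zero injected noise. Against Gaussian attacks at least as strong as the measurements, polynomials of fixed degree in each observation, with arbitrary products across time, gain at most a constant over the linear estimator (Theorem 3). Both classes can be arbitrarily far from optimal.

Several tools are borrowed. Inverting a known noise channel by signed weights is familiar from learning with noisy labels [12] and from quantum error mitigation [13]. Sign innovations appear in [14] and adaptive scales in [15]. Our Lyapunov function is the one used by Nair and Evans [16] for quantized control. The matrix $J_j$ in Theorem 3 is related to the moment-based Fisher information of [17].

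Section 2 describes the model. Section 3 introduces the Riccati equation and the lower bound. Section 4 presents the algorithms and the main theorem, and Section 5 compares them with polynomial estimators. Section 6 concludes, and the proofs are given in five appendices.

*Notation.*

| Symbol | Meaning |
|---|---|
| $\lvert a\rvert$, $\lVert F\rVert$, $\rho(F)$ | Euclidean norm, operator norm, spectral radius |
| $(a;b)$ | Vertical stacking |
| $\preceq$ | Order of symmetric matrices |
| $\mathbf 1_j$ | $j$th coordinate vector |
| $\operatorname{sgn}$ | Sign function, with $\operatorname{sgn}0=1$ |
| $\pi(t)$ | A bound $c(1+t)^c$, with $c\ge1$ depending only on $n$ |
| $K$ | A constant $\ge1$ depending only on $n$, $p$ and $\kappa$ (Section 2) |

Both $\pi$ and $K$ may change from line to line. An error covariance always means the second-moment matrix of the error.

## 2. Observation model

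Let the signal $x_k$, the measurement $z_k\in\mathbb R^m$ and the time-correlated noise $v_k$ satisfy

$$x_{k+1}=\Phi x_k+u^x_k,\qquad z_k=Hx_k+v_k,\qquad v_{k+1}=Dv_k+u^v_k .$$

As in [1], the available observations are

$$y_k=(1-\lambda_k)z_k+\lambda_kw_k,\qquad k\ge1, \tag{1}$$

where $\lambda_k=1$ indicates a successful attack and $w_k$ is the injected noise.

Put $X_k=(x_k;v_k)\in\mathbb R^n$, $A=\operatorname{Diag}(\Phi,D)$, $C=(H\mid I)$ and $(u_k^x;u_k^v)=B\varepsilon_k$. Then

$$X_{k+1}=AX_k+B\varepsilon_k,\qquad z_k=CX_k,\qquad k\ge0. \tag{2}$$

Only (2) will be used, so $A$ and $C$ need not have this block structure. We write $Q=BB^T$ and make the following assumptions.

*(H1)* $\rho(A)\le1$, $(A,C)$ is detectable, $(A,B)$ is stabilizable, and $CB$ has full row rank.

*(H2)* The $\varepsilon_k$ are independent and identically distributed, with identity covariance and $E|\varepsilon_k|^4\le\kappa$. Their density $f$ is even, $\sqrt f$ is weakly differentiable, and the Fisher information matrix satisfies $4\int\nabla\sqrt f\,(\nabla\sqrt f)^T\preceq\kappa I$. The vector $X_0$ has zero mean and finite fourth moment.

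*(H3)* The $\lambda_k$ are independent Bernoulli variables with known $P(\lambda_k=1)=p\in(0,1)$. We put $q=1-p$.

*(H4)* The $w_k$ are independent, with arbitrary distributions $\nu_k$.

*(H5)* $X_0$, $\{\varepsilon_k\}$, $\{\lambda_k\}$ and $\{w_k\}$ are mutually independent.

**Remark 1.** Hypothesis (H1) holds whenever $\Phi$ and $D$ are stable, $u^x_k$ and $u^v_k$ are uncorrelated, and $u^v_k$ has nonsingular covariance. It also allows random walks and chains of integrators. Gaussian noise satisfies (H2) with $\kappa=n(n+2)$, since $\varepsilon_k$ can then be taken of dimension at most $n$.

**Remark 2.** The matrices are constant and deterministic, so the general random parameter matrices of [1] are not covered. Randomly missing measurements are covered when the $v_k$ are independent of each other and of the signal. In that case a measurement containing only noise is an attack with the distribution of $v_k$.

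Two benchmarks will be used:

- $\Sigma^{\rm opt}_{k/L}$ is the error covariance of $E[X_k\mid y_1,\dots,y_L]$.
- $\Sigma^{\rm loss}_{k/L}$ is the error covariance of $E[X_k\mid \lambda_j,(1-\lambda_j)z_j,\ 1\le j\le L]$, the optimal estimator when the attacks are known packet losses.

Since $\{w_k\}$ is independent of everything else, $\Sigma^{\rm loss}_{k/L}\preceq\Sigma^{\rm opt}_{k/L}$.

## 3. The order of the optimal error

### 3.1. Information in a window of measurements

Consider $\ell$ consecutive measurements taken after a gap of length $n$:

$$Z_{k,\ell}=(z_{k+n};\dots;z_{k+n+\ell-1})=O_\ell X_k+\Gamma_\ell\,(\varepsilon_k;\dots;\varepsilon_{k+n+\ell-2}).$$

Here $O_\ell=(CA^n;\dots;CA^{n+\ell-1})$, and $\Gamma_\ell$ is obtained by iterating (2). Since $CB$ has full row rank, $V_\ell=\Gamma_\ell\Gamma_\ell^T$ is nonsingular. Define

$$M_\ell=O_\ell^TV_\ell^{-1}O_\ell .$$

The formula for the minimum-norm solution of a linear system gives

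$$\mathsf x^TM_\ell\mathsf x=\min\Big\{\sum_{j=0}^{n+\ell-2}|g_j|^2:\ \mathsf x_0=\mathsf x,\ \ \mathsf x_{j+1}=A\mathsf x_j+Bg_j,\ \ C\mathsf x_j=0\text{ for }n\le j<n+\ell\Big\}. \tag{3}$$

Factorize $M_n=G^TG$, where $G$ has full row rank $r\le n$, and put $U=(GG^T)^{-1}GO_n^TV_n^{-1}$. Then

$$UO_n=G,\qquad UV_nU^T=I. \tag{4}$$

Thus $UZ_{k,n}$ measures $GX_k$ with an error of identity covariance. The next result shows that longer windows are only polynomially more informative, however ill-conditioned the system is.

**Proposition 1.** *Under (H1):*

*(a) $M_\ell\preceq\pi(\ell)M_n$ for every $\ell\ge1$.*

*(b) There is an $r\times r$ matrix $\bar A$ with $GA=\bar AG$ and $\|\bar A^j\|\le\pi(j)$ for all $j\ge0$. Moreover, $\|GB\|\le\pi(1)$.*

*Proof.* See Appendix A. ∎

### 3.2. The reference model

Introduce the fictitious, attack-free observations

$$\zeta_k=GX_k+\eta_k,\qquad k\ge1, \tag{5}$$

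where $\eta_k$ is an independent white noise with identity covariance. Let $\Sigma^*_{k/L}$ be the error covariance of the LS linear estimator of $X_k$ from $\zeta_1,\dots,\zeta_L$. The one-step prediction error covariances satisfy

$$P_{k+1}=A\big(P_k-P_kG^T\Pi_k^{-1}GP_k\big)A^T+Q,\qquad \Pi_k=GP_kG^T+I,\qquad P_1=Cov[X_1]. \tag{6}$$

The pair $(A,G)$ is detectable. Indeed, an eigenvector of $A$ with nonzero eigenvalue that is annihilated by $G$ is annihilated by $CA^n$, and hence by $C$.

Standard Kalman filter theory [18] now shows that $P_k$ converges to a limit that does not depend on $P_1$, and that the limiting filter is stable. Consequently, for each lag $N\ge0$, the limit

$$\Sigma^*_N=\lim_{k\to\infty}\Sigma^*_{k/k+N}$$

exists and depends only on $(A,Q,C)$ and $N$. If $r=0$, the model (5) has no observations, and the estimators of Section 4 are taken to be zero.

**Proposition 2.** *Let $\Sigma^\circ_{k/L}$ be the value of $\Sigma^*_{k/L}$ when $X_0=0$. Under (H1)–(H5),*

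$$\Sigma^{\rm loss}_{k/L}\succeq K^{-1}\Sigma^\circ_{k/L},\qquad L\ge k>n .$$

*Proof.* See Appendix B. ∎

## 4. Recursive estimation algorithms

The algorithm builds a substitute for the observations (5) from the attacked data, and passes it to the Kalman filter for (5).

### 4.1. Computational procedure

*1) Offline quantities.* Put

$$\tau=2n,\qquad \beta=\Big(\frac q{1+p}\Big)^n,\qquad \theta=\frac\beta{6(n+1)},\qquad \alpha=\frac{\theta^2}2 .$$

Let $S$ be the positive definite square root of $\sum_{j\ge0}(1+\alpha)^{-2j}(\bar A^{\tau j})^T\bar A^{\tau j}$, and let $\mathbb A=S\bar A^\tau S^{-1}$. Proposition 1(b) and the identity $|S\bar A^\tau s|^2=(1+\alpha)^2(|Ss|^2-|s|^2)$ give

$$I\preceq S\preceq KI,\qquad \|\mathbb A\|\le1+\alpha. \tag{7}$$

*2) Signed resampling.* For each $k$, draw $w_k'$ from $\nu_k$ and set

$$(\sigma_k,y_k')=\begin{cases}(+1,\,y_k)&\text{with probability }1/(1+p),\\ (-1,\,w'_k)&\text{with probability }p/(1+p).\end{cases} \tag{8}$$

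All random draws made by the algorithm are independent of each other and of the model. For each block $i\ge0$, put

$$Y_i=(y'_{i\tau+n};\dots;y'_{i\tau+2n-1}),\qquad \bar\sigma_i=\sigma_{i\tau+n}\cdots\sigma_{i\tau+2n-1}.$$

*3) Tracking recursion.* Start from $\widehat s_0=0\in\mathbb R^r$ and $\Delta_0=1$. In block $i$, form the residual $\chi_i=SUY_i-\widehat s_i$. Draw $\iota_i$ uniformly from $\{0,\dots,r\}$ and $\psi_i$ from $N(0,I_r)$.

If $\iota_i=0$, correct the scale:

$$b_i=\bar\sigma_i\operatorname{sgn}(|\chi_i|-\Delta_i),\qquad \widehat s_{i+1}=\mathbb A\widehat s_i+\psi_i,\qquad \Delta_{i+1}=\max\{1,\ \Delta_i\exp(\theta b_i)\}.$$

If $\iota_i=j\ge1$, correct the $j$th coordinate:

$$b_i=\bar\sigma_i\operatorname{sgn}(\mathbf 1_j^T\chi_i),\qquad \widehat s_{i+1}=\mathbb A(\widehat s_i+\theta\Delta_ib_i\mathbf 1_j)+\psi_i,\qquad \Delta_{i+1}=\Delta_i .$$

The substitute observations are

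$$\widetilde\zeta_k=\bar A^{\,k-i\tau}S^{-1}\widehat s_i,\qquad i\tau\le k<(i+1)\tau. \tag{9}$$

They use only observations received before time $k$.

*4) Filter and fixed-point smoother.* Take $P_k$ and $\Pi_k$ from (6). Starting from $\widehat X_{0/0}=0$, compute

$$\mu_k=\widetilde\zeta_k-GA\widehat X_{k-1/k-1},\qquad \widehat X_{k/k}=A\widehat X_{k-1/k-1}+P_kG^T\Pi_k^{-1}\mu_k .$$

For $L>k$, starting from $P_{k,k}=P_k$, compute

$$P_{k,L}=P_{k,L-1}\big(I-G^T\Pi_{L-1}^{-1}GP_{L-1}\big)A^T,\qquad \widehat X_{k/L}=\widehat X_{k/L-1}+P_{k,L}G^T\Pi_L^{-1}\mu_L .$$

The product $SUY_i$ can be accumulated as the observations arrive. With the gains computed offline, the filter therefore stores $O(n)$ data-dependent numbers and uses $O(n^2)$ arithmetic operations per step.

### 4.2. Performance of the estimators

The errors $\widetilde\eta_k=\widetilde\zeta_k-GX_k$ are not white. Their linear combinations nevertheless obey the variance bound of a white noise.

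**Proposition 3.** *Under (H1)–(H5), the joint distribution of $\{X_k,\widetilde\zeta_k\}$ does not depend on the attack distributions $\nu_k$. Each $\widetilde\eta_k$ is square integrable. There is a finite $k_0$, depending on the system, such that*

$$E\Big(\sum_{k\ge k_0}a_k^T\widetilde\eta_k\Big)^2\le K\sum_{k\ge k_0}|a_k|^2$$

*for every finitely supported deterministic sequence $\{a_k\}$.*

*Proof.* See Appendix C. ∎

Let $\widehat\Sigma_{k/L}$ be the error covariance of $\widehat X_{k/L}$.

**Theorem 1.** *There is a constant $K=K(n,p,\kappa)$ such that, for every model satisfying (H1)–(H5) and every lag $N\ge0$,*

$$K^{-1}\Sigma_N^*-o(1)\ \preceq\ \Sigma^{\rm loss}_{k/k+N}\ \preceq\ \Sigma^{\rm opt}_{k/k+N}\ \preceq\ \widehat\Sigma_{k/k+N}\ \preceq\ K\,\Sigma_N^*+o(1).$$

*The matrices $o(1)$ tend to zero as $k\to\infty$. They may depend on the system, on $p$ and on $N$, but not on the attack distributions.*

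*Proof.* See Appendix D. ∎

In particular, every linear functional of the state is estimated in steady state with a mean-square error at most $K^2$ times the optimal one. This remains true if the competing estimator is told which measurements were attacked.

**Remark 3.** The proof gives a very large $K$, and no claim is made about the numerical performance of the algorithm with these parameters. The condition $\rho(A)\le1$ cannot simply be dropped. For a scalar signal with $p\Phi^2>1$ in white Gaussian noise, even $\Sigma^{\rm loss}_{k/k}$ diverges [2], whereas $\Sigma_0^*$ is finite.

### 4.3. Unknown attack distribution

The distributions $\nu_k$ are used only in (8). In the stationary Gaussian case, old observations can take their place, at the price of storing them.

**Theorem 2.** *In addition to (H1)–(H5), suppose that $\rho(A)<1$, that $\{X_k\}$ is stationary and Gaussian, and that $\nu_k=\nu$ for all $k$. For each $N\ge0$ there is a randomized estimator of $X_k$ from $y_1,\dots,y_{k+N}$, not depending on $\nu$, whose error covariance is at most $K(n,p)\,\Sigma^*_N+o(1)$ as $k\to\infty$, uniformly in $\nu$. At each step it uses $O(n^2)$ arithmetic operations for each estimate being updated, and reads at most three stored observations.*

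*Proof.* See Appendix D. ∎

## 5. Comparison with quadratic and polynomial estimators

No evolution model is needed for the next result. Let a scalar $x$ and the vectors $z_1,\dots,z_L\in\mathbb R^m$ be jointly Gaussian with zero mean, and write $\Sigma_j^z=Cov[z_j]$. Let $y_j$ be given by (1), where $\{\lambda_j\}$ and $\{w_j\}$ satisfy (H3) and (H4) and are independent of each other and of $(x,z_1,\dots,z_L)$.

For matrices $R_j\succeq0$, define

$$\mathcal E(R)=\min_{a_1,\dots,a_L}\Big\{E\Big(x-\sum_ja_j^Tz_j\Big)^2+\sum_ja_j^TR_ja_j\Big\}.$$

This is the LS linear error when $z_j$ is observed in an additional white noise of covariance $R_j$. It is monotone in $R$, and $\mathcal E(cR)\le c\,\mathcal E(R)$ for $c\ge1$.

If $w_j$ has zero mean and covariance $\Sigma^w_j$, then $y_j/q-z_j$ is such a white noise. Hence the LS linear estimator under attack has error

$$\mathcal E_{\rm lin}=\mathcal E\Big(\frac pq\Sigma^z+\frac p{q^2}\Sigma^w\Big). \tag{10}$$

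**Theorem 3.** *In this setting the following bounds hold.*

*(a) For all attack distributions, every estimator $\sum_jf_j(y_j)$ with square-integrable terms has mean-square error at least $\mathcal E(\frac pq\Sigma^z)$.*

*(b) Let $d\ge1$. Suppose that each $\nu_j$ has finite moments of order $2d$ and is not carried by the zero set of a nonzero polynomial of degree at most $d$. Let $\{h\}$ be a $\nu_j$-orthonormal basis of the polynomials of degree at most $d$, and put*

$$J_j=\sum_hE\big[\nabla h(z_j)\nabla h(z_j)^T\big].$$

*Then every polynomial estimator of degree at most $d$ in each $y_j$ has mean-square error at least $\mathcal E(\frac p{q^2}J^{-1})$.*

*(c) If $\nu_j=N(0,\Sigma^w_j)$, with $\Sigma^w_j$ nonsingular and $\Sigma^w_j\succeq\Sigma_j^z$, every estimator in (b) has mean-square error at least*

$$\mathcal E_{\rm lin}\Big/\ 2\binom{m+d}{m+1}.$$

*Proof.* See Appendix E. ∎

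Part (a) covers the quadratic estimators of [1] and their extensions to Kronecker powers of any order. By (10), the most they can achieve is the linear error for $w_j=0$. Parts (b) and (c) allow products of observations from any number of different times. For scalar measurements, the gain in (c) is at most $d(d+1)$, whatever the dynamics and the horizon.

*A slowly varying scalar signal.* Let $x_k$ be a stationary Gaussian AR(1) signal with $\Phi=\sqrt{1-\delta}$ and driving noise of variance 1, so that $Var[x_k]=1/\delta$. Let $z_k=x_k+v_k$, where $v_k$ is an independent stationary Gaussian AR(1) noise of variance 1.

With known losses, $x_k$ can be estimated by the last received measurement. Since $E(x_k-z_{k-j})^2\le2j+1$, the limiting error of that estimator is at most $1+2p/q$. By Theorem 1, the steady-state error of the filter of Section 4 is bounded by a constant that depends only on $p$.

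Now take $x=x_k$, $L=k$ and $R_j\ge c/\delta$. Removing $v_k$ can only reduce $\mathcal E(R)$. Hence $\mathcal E(R)$ is at least the steady-state Kalman filtering error $e$ in white noise of variance $c/\delta$, which is the positive root of

$$(1-\delta)e^2+(1+c)e=c/\delta. \tag{11}$$

For fixed $c$ we have $e\sim\sqrt{c/\delta}$ as $\delta\to0$. This has two consequences.

- By Theorem 3(a), with $c=p/q$, estimators of the form used in [1] have error at least of order $\delta^{-1/2}$ under every attack distribution.
- Under the attack $w_k\sim N(0,\Sigma^z_k)$, the bound on $J_j$ in Appendix E allows $c=2p/(q^2d(d+1))$. Thus polynomial estimators of any fixed degree also have error at least of order $\delta^{-1/2}$. By (11), a bounded error requires a degree at least of order $\delta^{-1/2}$.

## 6. Conclusion

For time-invariant non-explosive systems satisfying (H1)–(H5), random deception attacks are no more harmful in steady state than known packet losses, up to a factor that depends only on $n$, $p$ and $\kappa$. The resulting error is described by one Riccati equation and is attained, up to such a factor, by a finite-dimensional recursion. Polynomial estimators of fixed degree admit no such guarantee, even for a scalar Gaussian signal.

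The best dependence of the factor on $n$ and $p$ remains open. So do the corresponding questions for time-varying systems and for general random parameter matrices.

## Appendix A. Proof of Proposition 1

*Preliminaries.* If $F$ is a real square matrix of order at most $n$ with $\rho(F)\le1$, then

$$F^j=\sum_{i<n}c_{j,i}F^i,\qquad \sum_{i<n}|c_{j,i}|\le\pi(j). \tag{A.1}$$

To see this, write the remainder of $t^j$ modulo the characteristic polynomial in Newton form at the eigenvalues. The $i$th divided difference is a complete homogeneous symmetric polynomial with $\binom ji$ terms, so its modulus is at most $\binom ji$. The coefficients of the $i$th Newton basis polynomial have absolute sum at most $2^i$. The Cayley–Hamilton theorem then gives (A.1).

Let $W_t=\sum_{j<t}A^jQ(A^j)^T$. By (A.1), $W_t\preceq\pi(t)W_n$. Write $O_\ell=\widetilde OA^n$, with $\widetilde O=(C;\dots;CA^{\ell-1})$. The noises acting during the gap contribute $\widetilde OW_n\widetilde O^T$ to $V_\ell$. Therefore

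$$O_\ell W_tO_\ell^T\preceq\widetilde OW_{t+n}\widetilde O^T\preceq\pi(t)V_\ell. \tag{A.2}$$

*(a)* The matrix $M_\ell$ is continuous in $(A,Q)$ as long as $CQC^T$ is nonsingular, and the asserted bound depends only on $n$ and $\ell$. We may therefore assume that $\rho(A)<1$ and $Q\succ0$.

Consider the stationary Gaussian solution of (2) on $\mathbb Z$, and let $P$ be the covariance of $X_0$ given $\{z_j\}_{j<0}$. Then $P\succeq Q\succ0$. A nonsingular change of measurement coordinates leaves $M_\ell$ unchanged, so we may assume that $CPC^T=I$.

Put $\Xi=APC^T$ and $F=A-\Xi C$. The one-step predictors $X'_j$ and the innovations $\mu'_j$ satisfy

$$X'_{j+1}=AX'_j+\Xi\mu'_j,\qquad z_j=CX'_j+\mu'_j ,$$

and the innovations are white with identity covariance. Also $P=FPF^T+Q$, which implies $\rho(F)<1$.

The covariance of $Z_{0,\ell}$ given $\{z_j\}_{j<0}$ is $V'_\ell=V_\ell+O_\ell PO_\ell^T$. Put $M'_\ell=O_\ell^T(V'_\ell)^{-1}O_\ell$, and apply the minimum-norm formula behind (3) to the innovation model. There, a zero output at time $j$ forces the input to be $-C\mathsf x_j$, and then $\mathsf x_{j+1}=F\mathsf x_j$. Hence

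$$\mathsf x^TM'_\ell\mathsf x=\min_{g_0,\dots,g_{n-1}}\Big\{\sum_{j<n}|g_j|^2+\sum_{j<\ell}|CF^j\mathsf x_n|^2\Big\},\qquad \mathsf x_n=A^n\mathsf x+\sum_{j<n}A^{n-1-j}\Xi g_j .$$

Applying (A.1) to $F$, and using $V_n'\succeq V_n$, we obtain

$$M'_\ell\preceq\pi(\ell)M'_n\preceq\pi(\ell)M_n. \tag{A.3}$$

It remains to compare $V'_\ell$ with $V_\ell$. Take $t=2n+\ell$ and write $A^t=\sum_{i<n}c_iA^i$ as in (A.1). For $i<n$, the windows $Z_{i-t,\ell}$ contain only measurements at negative times. Moreover,

$$O_\ell X_0-\sum_{i<n}c_iZ_{i-t,\ell}=O_\ell(X_0-A^tX_{-t})-\sum_{i<n}c_iO_\ell(X_{i-t}-A^iX_{-t})-\sum_{i<n}c_i(Z_{i-t,\ell}-O_\ell X_{i-t}).$$

By (A.1) and (A.2), each of the $2n+1$ terms on the right has covariance at most $\pi(\ell)V_\ell$. The left side is the error of an estimator of $O_\ell X_0$ from $\{z_j\}_{j<0}$, so its covariance dominates $O_\ell PO_\ell^T$.

Thus $V'_\ell\preceq\pi(\ell)V_\ell$, which gives $M_\ell\preceq\pi(\ell)M'_\ell$. Together with (A.3), this proves (a).

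*(b)* By (4) and (A.2), $GQG^T=UO_nW_1O_n^TU^T\preceq\pi(1)I$. This bounds $\|GB\|$.

Given $\mathsf x$, let $g$ attain the minimum in (3) for $\ell=n+1$. By (a), $|g|\le\pi(1)|G\mathsf x|$. The shifted input $g_1,g_2,\dots$ is feasible in (3) for $\ell=n$ and the initial state $A\mathsf x+Bg_0$. Hence $|G(A\mathsf x+Bg_0)|\le|g|$, and so

$$|GA\mathsf x|\le\pi(1)|G\mathsf x| .$$

Since $G$ is onto, the relation $\bar AG=GA$ defines a matrix $\bar A$ with $\|\bar A\|\le\pi(1)$. Its eigenvalues are eigenvalues of $A$, so (A.1) gives $\|\bar A^j\|\le\pi(j)$. ∎

## Appendix B. Proof of Proposition 2

Fix $a\in\mathbb R^n$ and put $v=a^T\Sigma^\circ_{k/L}a$. We may assume that $v>0$. We shall construct a perturbation of the noises that moves $a^TX_k$ by $\sqrt v$ and changes no received measurement.

*Step 1: a perturbation for the reference model.* When $X_0=0$, write $X_j=T_j(\varepsilon_0;\dots;\varepsilon_{L-1})$ for $j\le L$. The LS linear estimator of this noise vector from (5) has error covariance $(I+\sum_{j=1}^LT_j^TG^TGT_j)^{-1}$.

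Hence $v$ is the maximum of $(a^TT_kg)^2$ subject to $|g|^2+\sum_j|GT_jg|^2\le1$. A maximizer, extended by $g_j=0$ for $j\ge L$, gives a trajectory $\mathsf x_0=0$, $\mathsf x_{j+1}=A\mathsf x_j+Bg_j$ with

$$(a^T\mathsf x_k)^2=v,\qquad \sum_{j=0}^L\big(|g_j|^2+|G\mathsf x_j|^2\big)\le1. \tag{B.1}$$

*Step 2: cuts.* For this proof, set $\lambda_j=1$ for $j>L$. Call a point $t>n$ of the grid $k+2n\mathbb Z$ a *cut* if $\lambda_j=1$ for all $t-n\le j<t+n$. Distinct grid points are cuts independently, each with probability at least $p^{2n}$. We also call $0$ a cut.

Let $\Omega$ be the event that $k$ is a cut. Let $\ell_j$ be the length of the interval $[t,t')$ between consecutive cuts that contains $j$. If $\ell_j>4n(h+2)$, then the $h$ grid points nearest to $j$ on one side all fail to be cuts. Therefore $P(\ell_j>4n(h+2)\mid\Omega)\le2(1-p^{2n})^h$, and

$$E[\pi(\ell_j)\mid\Omega]\le K\qquad\text{for all }j. \tag{B.2}$$

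*Step 3: hiding the perturbation.* Fix the sequence $\lambda$. For each pair of consecutive cuts $t<t'$ with $t\le L$, we define a new input $g'$ on $[t,t')$. It will steer $\mathsf x_t$ to $\mathsf x_{t'}$ and produce zero output at every unattacked time in between.

First consider $[t,t'-n)$. If $t=0$, take the zero input. If $t>0$, take the minimizer of (3) for the initial state $\mathsf x_t$ and $\ell=t'-t-2n+1$. In both cases the output vanishes at all unattacked times in $[t,t')$. By Proposition 1(a), this part of the input has squared norm at most $\pi(t'-t)|G\mathsf x_t|^2$.

Extend this input by zero to $[t,t')$, and let $g''$ be $g$ minus the extended input. The state at time $t'$ then misses $\mathsf x_{t'}$ by

$$\sum_{t\le j<t'}A^{t'-1-j}Bg''_j=\sum_{i<n}A^iB\sum_{t\le j<t'}c_{t'-1-j,\,i}\;g''_j ,$$

where (A.1) has been used. For $i<n$, take the inner sum on the right as $g'_{t'-1-i}$. This removes the discrepancy, and within $[t,t')$ it affects outputs only at attacked times.

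We have obtained

$$\sum_{t\le j<t'}|g'_j|^2\le\pi(t'-t)\Big(|G\mathsf x_t|^2+\sum_{t\le j<t'}|g_j|^2\Big).$$

Summing over the intervals and using (B.1) and (B.2) gives

$$E\big[\,|g'|^2\mid\Omega\,\big]\le K. \tag{B.3}$$

On $\Omega$, the trajectory driven by $g'$ equals $\mathsf x_k$ at time $k$. In particular, $g'\ne0$.

*Step 4: the Cramér–Rao inequality.* Fix $\lambda\in\Omega$. Decompose the finite noise vector with the same indices as $g'$ in the form $\varepsilon^\perp+\vartheta g'$, where $\varepsilon^\perp$ is orthogonal to $g'$.

The received measurements are functions of $(X_0,\varepsilon^\perp)$. The variable $a^TX_k$ equals a function of $(X_0,\varepsilon^\perp)$ plus $\vartheta\,a^T\mathsf x_k$.

By (H2) and Fubini's theorem, the Fisher information of the conditional density of $\vartheta$ given $\varepsilon^\perp$ has mean at most $\kappa|g'|^2$. A variance is at least the reciprocal of the Fisher information. By Jensen's inequality, every estimator of $a^TX_k$ therefore has mean-square error at least $v/(\kappa|g'|^2)$, given $\lambda$.

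Averaging over $\lambda$ and using Jensen's inequality again, (B.3) yields

$$a^T\Sigma^{\rm loss}_{k/L}a\ \ge\ \frac{p^{2n}\,v}{\kappa\,E[\,|g'|^2\mid\Omega\,]}\ \ge\ \frac vK .\qquad ∎$$

## Appendix C. Proof of Proposition 3

*Step 1: elimination of the attack distributions.* Given the whole process $X=\{X_k\}$, the pairs $(\sigma_k,y'_k)$ are independent. For every bounded measurable $f$,

$$E[\sigma_kf(y'_k)\mid X]=\frac{qf(z_k)+p\int f\,d\nu_k-p\int f\,d\nu_k}{1+p}=\frac q{1+p}f(z_k).$$

Taking the product of these signed measures over a block gives

$$E[\bar\sigma_if(Y_i)\mid X]=\beta f(Z_{i\tau,n}). \tag{C.1}$$

The rest of the proof uses the resampling only through (C.1), with $\beta\in(0,1)$, and through the conditional independence of the blocks.

Put $s_i=SGX_{i\tau}$ and $e_i=s_i-\widehat s_i$. By (4) and Proposition 1(b),

$$s_{i+1}=\mathbb As_i+\omega_i,\qquad SUZ_{i\tau,n}=s_i+\xi_i .$$

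Here $(\omega_i,\xi_i)$ is a fixed linear function of $(\varepsilon_{i\tau};\dots;\varepsilon_{(i+1)\tau-1})$, and by (7) its norm is at most $K$. These pairs are thus independent, identically distributed and symmetric, with fourth moments at most $K$. The vector $\xi_i$ has the nonsingular covariance $S^2$, so by (H2) it has a density.

Condition on $X$, on all the $\psi_l$, on the earlier blocks and on $\iota_i$. By (C.1), the conditional mean of $b_i$ is

$$\beta\operatorname{sgn}(|e_i+\xi_i|-\Delta_i)\quad\text{if }\iota_i=0,\qquad\quad \beta\operatorname{sgn}\big(\mathbf 1_j^T(e_i+\xi_i)\big)\quad\text{if }\iota_i=j\ge1. \tag{C.2}$$

Since $b_i=\pm1$, its mean determines its conditional distribution. This proves the first assertion of the proposition. It also shows that $(e_i,\Delta_i)$ is a homogeneous Markov chain on $\mathbb R^r\times\{\exp(\theta j):j=0,1,\dots\}$. Let $\mathcal P$ be its kernel.

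*Step 2: drift.* Define

$$\mathcal V(e,\Delta)=\Delta^2+|e|^4/\Delta^2=\Delta^2(1+u^4),\qquad u=|e|/\Delta .$$

For $b=\pm1$ and $\theta\le1/2$, we have

$$\mathcal V(e,\Delta\exp(\theta b))\le(1+4\theta^2)\,\mathcal V(e,\Delta)+2\theta b\,\Delta^2(1-u^4),$$

$$\mathcal V(e-\theta\Delta b\mathbf 1_j,\Delta)\le(1+6\theta^2)\,\mathcal V(e,\Delta)-4\theta b\,\Delta u^2\,\mathbf 1_j^Te .$$

The first inequality uses $\exp t\le1+t+t^2$ for $|t|\le1$. In the second, the terms of order at least two in $\theta$ add up to at most $\theta^2\Delta^2(10u^2+1)\le6\theta^2\mathcal V$.

Apply the move selected by $(\iota_i,b_i)$ at the point $(e,\Delta)=(e_i+\xi_i,\Delta_i)$, and call the result $(e',\Delta')$. Average over $\iota_i$ and $b_i$, using (C.2) and $\sum_j|\mathbf 1_j^Te|\ge|e|$. The terms linear in $b$ then contribute at most

$$-\frac{\theta\beta\Delta^2}{r+1}\big(2|1-u^4|+4u^3\big).$$

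Considering $u\le1$ and $u\ge1$ separately shows that $2|1-u^4|+4u^3\ge2(1+u^4)$. Also, $2\theta\beta/(r+1)\ge12\theta^2$. Hence

$$E[\mathcal V(e',\Delta')\mid e_i,\Delta_i,\xi_i]\le(1-6\theta^2)\,\mathcal V(e_i+\xi_i,\Delta_i).$$

The actual transition is

$$e_{i+1}=\mathbb Ae'+\omega_i-\mathbb A\xi_i-\psi_i,\qquad \Delta_{i+1}=\max\{1,\Delta'\}.$$

Using $|a+a'|^4\le(1+\alpha)|a|^4+K|a'|^4$, the bound (7) and $\Delta_i,\Delta_{i+1}\ge1$, we get

$$\mathcal V(e_i+\xi_i,\Delta_i)\le(1+\alpha)\mathcal V(e_i,\Delta_i)+K|\xi_i|^4,$$

$$\mathcal V(e_{i+1},\Delta_{i+1})\le(1+\alpha)^5\big(\mathcal V(e',\Delta')+1\big)+K|\omega_i-\mathbb A\xi_i-\psi_i|^4 .$$

Since $(1+\alpha)^6(1-6\theta^2)\le\exp(-3\theta^2)$, it follows that

$$\mathcal P\mathcal V\le\exp(-3\theta^2)\,\mathcal V+K. \tag{C.3}$$

By (H2), $E\mathcal V(e_0,\Delta_0)<\infty$. Thus $E\mathcal V(e_i,\Delta_i)$ is finite for all $i$, and it is at most $K$ for all $i\ge i_0$, for some finite $i_0\ge1$.

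*Step 3: decay of correlations.* We use the following quantitative form of Harris' theorem [19].

> Let $\mathcal Q$ be a Markov kernel and let $\Lambda\ge1$ satisfy $\mathcal Q\Lambda\le\gamma\Lambda+c_1$, with $\gamma<1$. Suppose that $\mathcal Q(\mathsf s,\cdot)\ge c_2\mathfrak m$ whenever $\Lambda(\mathsf s)\le R$, where $\mathfrak m$ is a probability measure, $c_2>0$ and $R>2c_1/(1-\gamma)$. Then $\mathcal Q$ has a unique invariant probability $\mathfrak m_*$, and $|\mathcal Q^jf-\int f\,d\mathfrak m_*|\le c_3\varrho^j\Lambda$ whenever $|f|\le\Lambda$. The constants $c_3$ and $\varrho<1$ depend only on $\gamma,c_1,c_2$ and $R$.

Take $\Lambda=\sqrt{\mathcal V}$, which dominates both $|e|$ and $\Delta$. By (C.3) and Jensen's inequality, $\mathcal P\Lambda\le\gamma\Lambda+c_1$, with $\gamma=\exp(-3\theta^2/2)$ and $1\le c_1\le K$.

Put $R=1+2c_1/(1-\gamma)$, $t=\lceil\theta^{-1}\log R\rceil$ and $\mathcal Q=\mathcal P^t$. Then $\mathcal Q\Lambda\le\gamma^t\Lambda+c_1(1-\gamma^t)/(1-\gamma)$, so the same $R$ is admissible for $\mathcal Q$.

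To verify the minorization, start from a point with $\Lambda\le R$. Given the noises, the $\psi_l$ and the earlier blocks, each block has $\iota_i=0$ and $b_i=-1$ with probability at least $(1-\beta)/(2n+2)$. If this happens $t$ times in a row, then $\Delta_t=1$ and

$$e_t=\mathbb A^te_0+\sum_{l<t}\mathbb A^{t-1-l}(\omega_l-\psi_l).$$

The right side is the sum of $-\psi_{t-1}$ and an independent vector whose second moment is at most $K$. Its density is therefore at least $1/K$ on the unit ball. The minorization follows, with $c_2\ge1/K$ and $\mathfrak m$ uniform on $\{|e|\le1\}\times\{1\}$.

The noises are symmetric, and ties in (C.2) have probability zero. Hence $\mathcal P$ commutes with the map $(e,\Delta)\mapsto(-e,\Delta)$. By uniqueness, $\mathfrak m_*$ is invariant under this map, so $e$ has mean zero under $\mathfrak m_*$.

Apply the theorem to the coordinates of $e$, and use $\mathcal P^l\Lambda\le K\Lambda$ for $l<t$. This gives

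$$\big|E[e_{i+j}\mid e_i,\Delta_i]\big|\le K\varrho^j\Lambda(e_i,\Delta_i),$$

with $\varrho<1$ depending only on $(n,p,\kappa)$. For $i\ge i_0$ we obtain $\|E[e_{i+j}e_i^T]\|\le K\varrho^j$. Summing the geometric series yields

$$E\Big(\sum_{i\ge i_0}a_i^Te_i\Big)^2\le K\sum_{i\ge i_0}|a_i|^2. \tag{C.4}$$

*Step 4: return to the original time scale.* For $k=i\tau+h$ with $0\le h<\tau$, equation (9) gives

$$\widetilde\eta_k=-\bar A^hS^{-1}e_i-\sum_{l<h}\bar A^{h-1-l}GB\,\varepsilon_{i\tau+l}.$$

All the coefficients have norm at most $K$. Each $e_i$ and each $\varepsilon_j$ appears for at most $\tau$ values of $k$. The required bound, with $k_0=i_0\tau$, now follows from (C.4) and the whiteness of $\{\varepsilon_j\}$. ∎

## Appendix D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The first inequality follows from Proposition 2, because $\Sigma^\circ_{k/k+N}\to\Sigma^*_N$. The second was noted in Section 2. The third holds because the random draws of the algorithm are independent of the model.

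For the last inequality, put $L=k+N$. Write the LS linear estimator for the reference model as $\sum_{j=1}^L\Theta_{k,j}\zeta_j$, and put $\widetilde X_k=X_k-\sum_j\Theta_{k,j}GX_j$. Then

$$\Sigma^*_{k/L}=E[\widetilde X_k\widetilde X_k^T]+\sum_j\Theta_{k,j}\Theta_{k,j}^T .$$

Step 4 of the algorithm applies the same weights to $\widetilde\zeta_j$, so

$$X_k-\widehat X_{k/L}=\widetilde X_k-\sum_{j\ge k_0}\Theta_{k,j}\widetilde\eta_j-\sum_{j<k_0}\Theta_{k,j}\widetilde\eta_j .$$

By Proposition 3, the second term has second-moment matrix at most $K\sum_j\Theta_{k,j}\Theta_{k,j}^T$.

The gains of the reference filter converge and the limiting filter is stable. Hence $\Theta_{k,j}\to0$ as $k\to\infty$ for each fixed $j$, and the third term tends to zero in mean square. Its distribution does not depend on the attack distributions.

Thus $\widehat\Sigma_{k/L}\preceq3K\Sigma^*_{k/L}+o(1)$. Since $\Sigma^*_{k/k+N}\to\Sigma^*_N$, the proof is complete. ∎

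*Proof of Theorem 2.* Each $y_k$ has the distribution $qN(0,\Sigma^z)+p\nu$.

*An ideal estimator.* Suppose first that independent samples $y^\circ_k$ from this distribution are available, and draw $z_k^\circ$ from $N(0,\Sigma^z)$. In place of (8), let $(\sigma_k,y'_k)$ be

$$(+1,y_k),\qquad(-1,y_k^\circ)\qquad\text{or}\qquad(+1,z_k^\circ),$$

with probabilities $1/(2+q)$, $1/(2+q)$ and $q/(2+q)$, respectively. Then $E[\sigma_kf(y_k')\mid X]=qf(z_k)/(2+q)$, so (C.1) holds with $\beta=(q/(2+q))^n$.

With this $\beta$, the preceding proofs give an ideal estimator whose error covariance does not depend on $\nu$ and is at most $K\Sigma_N^*+o(1)$.

By stationarity, $X_k$ and its estimate lie in the reachable subspace of $(A,B)$. The matrix $\Sigma_N^*$ is positive definite on that subspace. Indeed, it dominates the reference error obtained when $X_{k-n}$ is known, namely $\Sigma^\circ_{n/n+N}$, and by Step 1 of Appendix B the range of this matrix is the reachable subspace.

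Hence there is an integer $h>N$, independent of $\nu$, such that the ideal error covariance is at most $2K\Sigma_N^*$ for all $k\ge h$.

*Replacing the ideal samples.* At each time $t\in\{h,2h,\dots\}$, start a new copy of the algorithm, treating $t$ as time zero. This copy supplies the estimates of $X_k$ for $t+h\le k<t+2h$, and it is discarded after $2h+N$ steps. At most three copies run at once. For $k<2h$, use the estimate zero.

In place of $y^\circ_j$, the copy reads $y_{t_j}$, where the times $t_j$ are independent and uniform on $\{1,\dots,t\}$.

As $t\to\infty$, the $2h+N$ times $t_j$ and the time $t$ are at mutual distances at least $\sqrt t$ with probability tending to one. Given such times, the vectors $z_{t_j}$ and $X_t$ are jointly Gaussian. Their marginal distributions are fixed, and their cross-covariances tend to zero uniformly. Their joint distribution therefore approaches the product of the marginals in total variation.

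The later system noises, and the attack variables at distinct times, are independent of these vectors and of each other. Consequently, the joint distribution of the signal segment and the inputs of the copy approaches the ideal one in total variation, uniformly in $\nu$.

Finally, $\Delta_i\le\exp(\theta i)$ always holds. During the lifetime of a copy, its estimates are thus bounded by a fixed multiple of $1+\sum_l|\psi_l|$. The errors have fourth moments bounded uniformly in $t$ and $\nu$. Convergence in total variation then implies convergence of the error covariances, uniformly in $\nu$. ∎

## Appendix E. Proof of Theorem 3

Write $z=(z_1;\dots;z_L)$, and let $\widehat x$ be the estimator. Let $\sum_ja_j^Tz_j$ be the orthogonal projection of $E[\widehat x\mid z]$ onto the linear span of $z$.

The residual of this projection is a function of $z$ that is orthogonal to $z$. By Gaussianity it is also orthogonal to $x$. Therefore

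$$E(x-\widehat x)^2\ge E\Big(x-\sum_ja_j^Tz_j\Big)^2+E\,Var[\widehat x\mid z]. \tag{E.1}$$

Given $z$, the observations $y_j$ are independent.

*(a)* Here $E[\widehat x\mid z]$ equals $q\sum_jf_j(z_j)$ plus a constant. By Gaussianity, the projection of $qf_j(z_j)$ lies in the span of $z_j$, and we take it as $a_j^Tz_j$. Then $a_j^T\Sigma_j^za_j\le q^2\,Var[f_j(z_j)]$.

Conditioning on $\lambda_j$ gives

$$Var[f_j(y_j)\mid z]\ge pq\Big(f_j(z_j)-\int f_j\,d\nu_j\Big)^2 .$$

Hence $E\,Var[\widehat x\mid z]\ge pq\sum_jVar[f_j(z_j)]\ge\frac pq\sum_ja_j^T\Sigma^z_ja_j$, and (E.1) proves (a).

*(b)* Let $f_j(y)$ be the conditional mean of $\widehat x$ given $z$ when its $j$th argument is fixed at $y$. This is a polynomial of degree at most $d$ in $y$, whose coefficients are polynomials in the $z_l$ with $l\ne j$. Moreover,

$$E[\widehat x\mid z]=qf_j(z_j)+p\int f_j\,d\nu_j .$$

By Gaussian integration by parts, we may take $a_j=qE[\nabla f_j(z_j)]$ in (E.1).

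Given $z$, the centered variables $f_j(y_j)$ are projections of $\widehat x$ onto mutually orthogonal subspaces. Therefore

$$Var[\widehat x\mid z]\ge\sum_jVar[f_j(y_j)\mid z]\ge p\sum_jVar_{\nu_j}[f_j].$$

The matrix $J_j$ does not depend on the choice of orthonormal basis, so take a basis that contains the constant 1. The matrix is nonsingular because the basis spans the linear functions.

Expand $f_j=\sum_hc_hh$. The Cauchy–Schwarz inequality gives, for every $u\in\mathbb R^m$,

$$(u^Ta_j)^2\le q^2\,E\Big[\sum_{h\ne1}c_h^2\Big]\,u^TJ_ju=q^2\,E\big[Var_{\nu_j}[f_j]\big]\,u^TJ_ju .$$

Choosing $u=J_j^{-1}a_j$ yields $E\,Var_{\nu_j}[f_j]\ge q^{-2}a_j^TJ_j^{-1}a_j$. With (E.1), this proves (b).

*(c)* Put $c_{m,d}=\binom{m+d}{m+1}$. We show that $J_j\preceq c_{m,d}(\Sigma_j^w)^{-1}$.

Choose coordinates in which $\Sigma_j^w=I$ and $\Sigma_j^z$ is diagonal, with entries in $[0,1]$. Let $h_l$ be the orthonormal Hermite polynomials. For a scalar $Z\sim N(0,s)$ with $0\le s\le1$, Mehler's formula gives, for $0\le t<1$,

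$$\sum_{l\ge0}t^lE[h_l(Z)^2]=(1-t^2)^{-1/2}E\exp\Big(\frac{tZ^2}{1+t}\Big)=(1-t)^{-1/2}\big(1-(2s-1)t\big)^{-1/2}.$$

Since $|2s-1|\le1$, the coefficients of this series are at most those of $(1-t)^{-1}$. Thus $E[h_l(Z)^2]\le1$.

Use the product basis $h_{l_1}\otimes\cdots\otimes h_{l_m}$ with $l_1+\dots+l_m\le d$, and recall that $h_l'=\sqrt l\,h_{l-1}$. The off-diagonal entries of $J_j$ vanish by parity. Each diagonal entry is at most $\sum_{l_1+\dots+l_m\le d}l_1=c_{m,d}$. This proves the bound on $J_j$.

By (b) and (10), the mean-square error is at least

$$\mathcal E\Big(\frac p{q^2c_{m,d}}\Sigma^w\Big)\ \ge\ \frac1{2c_{m,d}}\,\mathcal E\Big(\frac{2p}{q^2}\Sigma^w\Big)\ \ge\ \frac{\mathcal E_{\rm lin}}{2c_{m,d}} .\qquad ∎$$
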